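# The Sample Cost of $\ell_1$ Sensitivity with Many Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for sparse instrumental variables regression require the sample covariance between $L$ instruments and $p$ covariates to have the $\ell_q$ sensitivity property. Dobriban and Fan gave sample sizes at which this property passes from the population to the sample. We determine how far their bounds for bounded and heavy-tailed data can be improved when $q=1$. Our results concern the worst population with a fixed small sensitivity constant, for large sparsity $s$, with $s^3\le p\le e^s$ and $L\ge p$.

For bounded entries, the necessary and sufficient sample size has order $s^2\min(\log L,\,s\log p)$. Thus the known bound is sharp until $L$ reaches the size of an $s$-comprehensive matrix, and the cost then stays at $s^3\log p$. Below this order, the sample sensitivity can be exactly zero.

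For entries with $m\ge4$ bounded moments and $L$ polynomial in $p$, the order is $s^2\log p+(s^mpL)^{1/(m-2)}$. For larger $L$, up to $p^{cs}$, we prove the same lower bound with $L^{1-\varepsilon}$ in place of $L$. Hence with unrestricted $L$ the sample size needed is exponential in $s\log p$.

## 1 Introduction

### 1.1 Prologue

Suppose that we are handed a very long list of instruments for a sparse regression, and are promised that in the population they identify every sparse parameter in a stable way. How many observations do we need before the same is true in the sample?

One might hope that the length of the list does not matter. Sensitivity is defined through a maximum over instruments, so adding an instrument can only increase it, both in the population and in the sample. One might also hope for a sample size nearly linear in the sparsity, as for restricted eigenvalues. Yet the standard guarantee is quadratic in the sparsity and grows with the number of instruments. Its proof estimates every entry of a large matrix to high accuracy, which looks wasteful.

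In this paper we show that both hopes fail in the worst case. Many instruments can jointly certify a signal that is too faint to survive sampling. There is a limit to this effect, but it is reached only when the number of instruments is exponential in the sparsity.

### 1.2 Formal introduction

The $\ell_q$ sensitivities were introduced by Gautier and Tsybakov [10]. Dobriban and Fan [6, Theorem 2] showed that a sample of size $n$ inherits them, up to any fixed additive loss, in the following cases:

- for bounded entries or sub-gaussian vectors, when $n\gtrsim s^2\log(pL)$;
- for entries with $m$ bounded moments, $m$ a multiple of four, with probability $1-n^{-a}$ when $n^{1-4a/m}\gtrsim s^2(pL)^{4/m}$.

The same $s^2\log(pL)$ scaling appears in the later work of Belloni, Hansen and Newey [2, Corollary 2]. In contrast, Gaussian and sub-gaussian designs inherit restricted eigenvalues from order $s\log p$ samples [13, 14].

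The closest lower bounds that we know concern regression without instruments. Lecué and Mendelson [12, Theorem C′] use rare large entries to make basis pursuit fail under $m$ moments when $n\lesssim(p/\log p)^{1/m}$. Fu, Xu, Zhang and Tao [8] encode set systems in specially chosen cones to defeat restricted eigenvalue bounds under heavy tails. Chen, Li, Tian and Zhu [5] show that order $s^2$ measurements are needed for uniform sparse recovery in the $\ell_\infty$ norm. These results do not address the dependence on $L$.

We study $q=1$, in the regime stated in the abstract. First, we show that $L$ can always be replaced by
$$L_*=\min\Big\{L,\ 2^{s-1}\binom ps\Big\},$$
and we sharpen the bound under moment assumptions (Theorem 1). The second number in this minimum is the least number of rows of an *$s$-comprehensive* matrix in the sense of [6].

Our main results are two converses. With bounded entries, a population of constant sensitivity can have sample sensitivity zero at any $n\le cs^2\log L_*$ (Theorem 2). With $m$ moments, a single outlier can destroy any fixed fraction of the sensitivity (Theorem 3). The resulting bound matches Theorem 1 up to a constant when $L$ is polynomial in $p$, including its dependence on the failure probability.

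Both converses use one construction. It is a system of linear constraints whose approximate solutions in the usual sparsity cone must nearly select one symbol from each of many alphabets. The sample then determines which selection the instruments fail to see.

Section 2 gives the setup and Section 3 the results. Section 4 discusses their scope, and Section 5 contains the proofs.

## 2 Setup

### 2.1 Regression problems and populations

We consider the model $Y=X\beta+\text{noise}$, with an $n\times p$ covariate matrix $X$ and an $n\times L$ instrument matrix $Z$. The rows of $(X,Z)$ are iid copies of a zero-mean pair $(\underline X,\underline Z)$, whose law is the *population*. Write
$$\Psi=\mathbb E\,\underline Z\,\underline X^T,\qquad \hat\Psi=n^{-1}Z^TX.$$
The class $\mathcal P_\infty$ consists of the populations with $|\underline X_i|,|\underline Z_j|\le1$ for all $i,j$. For real $m\ge4$, the class $\mathcal P_m$ consists of those with $\mathbb E|\underline X_i|^m,\ \mathbb E|\underline Z_j|^m\le1$.

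Our standing assumption is
$$s\ge s_0,\qquad s^3\le p\le e^s,\qquad L\ge p,\tag{R}$$
where $s_0$ depends only on the parameters fixed in each statement. Under (R) we have $p^{2s/3}\le2^{s-1}\binom ps\le p^s$. Hence $L_*\ge p$ and $\log L_*\asymp\min(\log L,\,s\log p)$.

### 2.2 Regularity properties

For $\alpha>0$, the cone $C(s,\alpha)$ consists of the $v\in\mathbb R^p$ with $|v_{S^c}|_1\le\alpha|v_S|_1$ for some set $S$ of size $s$. If this inequality can be made strict, we say that $v$ is *strictly* in the cone. In the normalization of [6], the $\ell_1$ sensitivity constant is
$$\kappa(\Psi)=\min\{|\Psi v|_\infty:\ v\in C(s,\alpha),\ |v|_1=s\}.$$

Let $|v|_{(s)}$ be the sum of the $s$ largest absolute entries of $v$. Define the *margin*
$$\mu(v)=|v|_{(s)}-\omega|v|_1,\qquad \omega=1/(1+\alpha).$$
Then $v$ is in the cone exactly when $\mu(v)\ge0$, and strictly in it exactly when $\mu(v)>0$.

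### 2.3 Notions from coding theory

Given finite alphabets $\Sigma_1,\dots,\Sigma_B$, a *word* is an element $x\in\Sigma_1\times\dots\times\Sigma_B$. The *agreement* of two words is the fraction of positions where they coincide.

We use the following consequence of Friedman's theorem [7, 4]. For every $\rho>0$ there are an even $\Delta\ge4$ and a $B_0$ such that, for every $B\ge B_0$, some simple $\Delta$-regular graph on $B$ vertices has second largest adjacency eigenvalue at most $\rho\Delta$. In such a graph a set of $tB$ vertices spans at most $\frac12\Delta B\,t(t+\rho)$ edges. The number of edges touching the set is therefore at least
$$\tfrac12\Delta B\,t(2-t-\rho).\tag{1}$$

## 3 Results

### 3.1 Sufficient sample sizes

We first state the upper bounds that our examples will match.

**Theorem 1.** *Fix $\alpha>0$, $\delta\in(0,1]$ and $m\ge4$. There is a constant $C$ such that, under (R) and for every $\pi\in(0,1/2]$, we have $\kappa(\hat\Psi)\ge\kappa(\Psi)-\delta$ with probability at least $1-\pi$ in each of the following cases:*

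1. *The population is in $\mathcal P_\infty$ and $n\ge Cs^2\log(L_*/\pi)$.*
2. *The population is in $\mathcal P_m$ and $n\ge C\big[s^2\log L_*+(s^mpL_*/\pi^2)^{1/(m-2)}\big]$.*

The proof, in Section 5.1, reduces the number of instruments by duality and then applies the entrywise argument of [6]. The better exponent in the second case comes from a standard truncation of Fuk–Nagaev type [9].

### 3.2 A lower bound for bounded entries

**Theorem 2.** *Fix $\alpha>0$. There are $\gamma,c>0$ such that, under (R), for every*
$$1\le n\le c\,s^2\log L_*$$
*some population in $\mathcal P_\infty$ satisfies*
$$\kappa(\Psi)\ge\gamma,\qquad \mathbb P\{\kappa(\hat\Psi)=0\}\ge0.9.$$
*In fact, with probability at least $0.9$, the kernel of $\hat\Psi$ contains a vector strictly in the cone.*

The scale has a simple explanation. Take a categorical variable with $d\asymp\log L_*$ levels, and use all $2^d$ sign codings of it as instruments. Together they measure an $\ell_1$ norm over the levels, in which the sampling error has order $\sqrt{d/n}$. The signal required for constant sensitivity has order $1/s$, and these two quantities meet at $n\asymp s^2d$. The work in Section 5.3 is to make the error cancel the signal in all instruments at once.

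**Example 1.** Take $\alpha=1$. Since $\kappa(\Psi)>0$, every $s$-sparse $\beta$ uniquely minimizes $|b|_1$ subject to $\Psi b=\Psi\beta$. Now let $v$ be the kernel vector from Theorem 2, with $|v_{S^c}|_1<|v_S|_1$. For $\beta=v_S$ and $Y=X\beta$, the vector $b=-v_{S^c}$ satisfies $Z^T(Y-Xb)=0$ and $|b|_1<|\beta|_1$. Thus uniform recovery by $\ell_1$ minimization fails even without noise. Here $\beta$ depends on the sample.

**Example 2.** Bounded entries and sub-gaussian vectors share one bound in [6], but they behave differently. Suppose that both vectors have sub-gaussian norm at most $K$, as defined there, and that $\kappa(\Psi)\ge\gamma$. Then $\|\Psi\|_2\le2K^2$, so at most $4K^4ps^2/\gamma^2$ rows of $\Psi$ contain an entry of size at least $\gamma/s$. Deleting the other rows preserves $\kappa\ge\gamma$. By [6, Theorem 2], order $s^2\log p$ samples therefore suffice for every $L$. For bounded entries, Theorem 2 can require $s$ times as many.

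### 3.3 A lower bound for bounded moments

For $\varepsilon\in(0,1)$ put
$$L_\varepsilon=L\,p^{-\lfloor\varepsilon\log L/\log p\rfloor}.$$
Then $L_\varepsilon\ge L^{1-\varepsilon}$, and $L_\varepsilon=L$ whenever $L<p^{1/\varepsilon}$.

**Theorem 3.** *Fix $\alpha>0$, $m\ge4$ and $\theta,\varepsilon\in(0,1)$. There are $\gamma,c>0$ with the following property. Assume (R), $L\le p^{cs}$ and $\pi\in(0,1/2]$. For every*
$$1\le n\le c\big[s^2\log L+(s^mpL_\varepsilon/\pi^2)^{1/(m-2)}\big]$$
*some population in $\mathcal P_m$ satisfies*
$$\kappa(\Psi)\ge\gamma,\qquad\mathbb P\{\kappa(\hat\Psi)<\theta\gamma\}>\pi.$$

The proof is in Section 5.4. For polynomial $L$ and the failure probability $n^{-a}$ used in [6], with $0<a<m/2-1$, Theorems 1 and 3 identify the requirements as
$$n\gtrsim s^2\log p\qquad\text{and}\qquad n^{m-2-2a}\gtrsim s^mpL.$$
In the same form, the condition of [6] reads $n^{m-4a}\gtrsim s^{2m}(pL)^4$.

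To summarize, let $n^*(\mathcal P)$ be the least $N$ with the following property. For all $n\ge N$, every population in $\mathcal P$ with $\kappa(\Psi)\ge\gamma$ has $\kappa(\hat\Psi)\ge\theta\gamma$ with probability at least $1/2$.

**Corollary 1.** *Fix $\alpha>0$, $\theta\in(0,1)$, $m\ge4$, $K\ge1$, and then a sufficiently small $\gamma>0$. Under (R),*
$$\begin{aligned}
n^*(\mathcal P_\infty)&\asymp s^2\min(\log L,\,s\log p),\\
n^*(\mathcal P_m)&\asymp s^2\log p+(s^mpL)^{1/(m-2)}\quad\text{if }L\le p^K,\\
\log n^*(\mathcal P_m)&\asymp\min(\log L,\,s\log p).
\end{aligned}$$

For instance, four moments and polynomially many instruments call for order $s^2\sqrt{pL}$ observations.

## 4 Discussion

In the ranges where our bounds match, inheriting $\ell_1$ sensitivity costs as much as the entrywise analysis predicts, once the instruments have been reduced to $L_*$. Asking to keep only a small fixed fraction of the sensitivity does not lower the order.

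Our populations are worst-case constructions that depend on $n$, and they have $Z\ne X$. The lower bounds concern the sensitivity condition and, through Example 1, uniform recovery by $\ell_1$ minimization. They are not minimax bounds over all estimators. We do not treat $q>1$, and we prove no lower bound for sub-gaussian vectors. For heavy tails and superpolynomial $L$ we do not determine $n^*$ up to constants: the loss of $L^\varepsilon$ and the restriction $L\le p^{cs}$ in Theorem 3 remain.

## 5 Proofs

Throughout, "for large $s$" and $o(1)$ are uniform over the quantities that are not fixed. Random signs are uniform and independent of everything else.

### 5.1 Proof of Theorem 1

We split the cone into convex pieces by support and sign pattern, as is done for computing sensitivities in [10]. Duality then gives one test vector per piece, in the spirit of the contrast matrices of [11].

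**Lemma 1.** *Suppose that all entries of $\underline X$ and $\underline Z$ have second moment at most one, and $p>s$. There is a matrix $W$ with $2^{s-1}\binom ps$ rows, each of $\ell_1$ norm at most one, such that*
$$\kappa(W\Psi)\ge\gamma':=\kappa(\Psi)-2s/\sqrt{p-s}.$$

*Proof.* We may assume $\gamma'>0$. Fix $S$ of size $s$ and $\sigma\in\{\pm1\}^S$, and consider the compact convex set
$$K_{S,\sigma}=\{v:\ \sigma_iv_i\ge0\ (i\in S),\ |v_S|_1=1,\ |v_{S^c}|_1\le\alpha\}.$$
By averaging over signs, there is a vector $u$ supported on $S^c$, with entries $\pm1/(p-s)$, such that $\mathbb E(\underline X^Tu)^2\le1/(p-s)$. Cauchy–Schwarz gives $|\Psi u|_\infty\le(p-s)^{-1/2}$.

For $v\in K_{S,\sigma}$, choose by continuity $t\in[0,2\alpha]$ with $|v_{S^c}+tu|_1=\alpha$. Then $v+tu$ is in the cone and has $\ell_1$ norm $1+\alpha$. Therefore
$$|\Psi v|_\infty\ge\frac{(1+\alpha)\kappa(\Psi)}s-\frac{2\alpha}{\sqrt{p-s}}\ge\frac{(1+\alpha)\gamma'}s.$$
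By the minimax theorem, a single $w$ with $|w|_1\le1$ satisfies $w^T\Psi v\ge(1+\alpha)\gamma'/s\ge\gamma'|v|_1/s$ on all of $K_{S,\sigma}$. Every vector in the cone is a multiple of a point in one of these sets, and $\sigma$ and $-\sigma$ can share a row. ∎

If $L>L_*$, replace $\underline Z$ by $W\underline Z$. This preserves both population classes and cannot increase $\kappa(\hat\Psi)$. For large $s$ it lowers $\kappa(\Psi)$ by at most $\delta/2$. Since $\kappa(\hat\Psi)\ge\kappa(\Psi)-s\|\hat\Psi-\Psi\|_{\max}$, it remains to estimate $N=pL_*$ entries to accuracy $t=\delta/(2s)$.

**Bounded variables.** Hoeffding's inequality bounds the failure probability by $2Ne^{-nt^2/2}$, which is at most $\pi$ for large $C$.

**Variables with bounded moments.** Put $\ell=\log(6N/\pi)$. If $1/\pi\le p^m$, then $\ell\lesssim\log L_*$. Otherwise $\pi^{-2/(m-2)}\ge s^2\log(1/\pi)/m$. In both cases, for any prescribed constant $C_1$, a large enough $C$ ensures
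$$nt^2\ge36\ell,\qquad n^{m-2}t^m\ge C_1N/\pi^2.$$

Each product $U=\underline X_i\underline Z_j$ has $\mathbb EU^2\le1$ and $\mathbb E|U|^{m/2}\le1$. Put $u=nt/(8\ell)$. For large $C_1$, each of the following events has probability at most $\pi/3$.

- For some entry, the sample mean of $U1\{|U|\le u\}$ differs from its expectation by more than $t/3$. Bernstein's inequality bounds the probability by $2N\exp(-\min\{nt^2/36,\ nt/(8u)\})\le2Ne^{-\ell}$.
- For some entry, at least four observations have $|U|>u$. The probability is at most $N(nu^{-m/2})^4\le(8\ell)^{2m}\pi^4/(C_1^2N)$.
- Some observation has $|\underline X|_\infty|\underline Z|_\infty>nt/9$. Since $\mathbb E(|\underline X|_\infty|\underline Z|_\infty)^{m/2}\le\sqrt N$, the probability is at most $3^m\pi/\sqrt{C_1}$.

Outside these events, the products exceeding $u$ contribute at most $t/3$ to each sample mean. The truncation bias is at most $1/u\le t/3$. Hence $\|\hat\Psi-\Psi\|_{\max}\le t$. ∎

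### 5.2 A construction for both lower bounds

We start with a local form of the expander inequality of Berinde et al. [3]. The proof follows theirs.

**Lemma 2.** *Fix an integer $D\ge1$. Let $s$ be large, $p\ge s^3$, $s\le P\le p$ and $Q=\lfloor\sqrt p\rfloor$. There is a nonnegative $Q\times P$ matrix $M$ with column sums $D$ such that, for every $w\in\mathbb R^P$, some set $U$ of at most $Ds$ rows satisfies*
$$D|w|_{(s)}\le|(Mw)_U|_1+96|w|_1.$$

*Proof.* Join each column to $D$ independent uniform rows, and let $M$ count the edges. The number of *repeats* of a set of columns is its number of edges minus its number of neighbors. A given set of $j\le2s$ columns has more than $12j$ repeats with probability at most $2^{Dj}(2Ds/Q)^{12j}$. Since $s/Q\le2p^{-1/6}$, the sum over all such sets is at most $\sum_{j\ge1}(2^D(4D)^{12}/p)^j<1$. Fix a graph in which every set of $j\le2s$ columns has at most $12j$ repeats.

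Order the columns by decreasing $|w_i|$, and order the edges accordingly. Let $S$ be the first $s$ columns and $U$ their neighbors. Call an edge *late* if it ends in $U$ and is not the first edge to its endpoint.

For $j\le s$, the first $j$ columns have at most $12j$ late edges. Each further batch of at most $s$ columns has at most $24s$, as we see by counting the repeats in its union with $S$. So for every $j$ the first $j$ columns have at most $48j$ late edges.

Give each edge from column $i$ the weight $|w_i|$. By summation by parts, the late edges have total weight at most $48|w|_1$. The first edges into $U$ then have weight at least $D|w_S|_1-48|w|_1$. The triangle inequality in each row of $U$ finishes the proof. ∎

The next lemma is our main tool. We write $y_b=(y_{b,a})_{a\in\Sigma_b}$, and $e_a$ for a standard basis vector.

**Lemma 3 (Selector).** *For every $\alpha>0$ there are $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $0<\eta\le c_0$, $s\ge s_0(\alpha,\eta)$, $p\ge s^3$ and $1\le B\le s/2$. Let $\Sigma_1,\dots,\Sigma_B$ be nonempty alphabets of size at most $p^{1/6}$. Then there exist:*

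- *a matrix $A$ with $p$ columns, at most $p/4$ rows, and column $\ell_1$ norms at most $C_0$;*
- *a set $F$ of at least $p/2$ coordinates;*
- *linear functionals $h$ and $y_{b,a}$ on $\mathbb R^p$, with coefficients bounded by $2/s$ and $B/s$ respectively, whose supports are disjoint from one another and from $F$.*

*These satisfy the following two statements.*

*(i) If $v\in C(s,\alpha)$, $|v|_1=s$, $h(v)\ge0$ and $|Av|_\infty\le\eta$, then $h(v)\ge c_0$, and some word $x$ satisfies*
$$\frac1B\sum_b|y_b(v)-h(v)e_{x_b}|_1+\frac{|v_F|_1}s\le C_0\eta.\tag{2}$$

*(ii) For every word $x$ and every $w\in\mathbb R^F$ with $|w|_1\le c_0\eta s$, there is a $v$ strictly in the cone with*
$$Av=0,\quad|v|_1\ge s,\quad h(v)=1,\quad y_b(v)=e_{x_b}\text{ for all }b,\quad v_F=w.$$

*Proof.* **Construction.** Put
$$g=\lfloor s/(2B)\rfloor,\quad s'=s-gB,\quad R=\lceil s/\eta\rceil,\quad D=\lceil192/\omega\rceil.$$
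Then $s/4\le gB\le s/2$. Define $\lambda$ by
$$(1-\omega)\lambda s'=(3+\eta)gB.\tag{3}$$
We have $\lambda\ge1$ and $s/2\le\lambda s'\le2s/(1-\omega)$.

Reserve the following disjoint groups of coordinates. Each group $G$ carries a nonnegative profile $\phi_G\in\mathbb R^G$.

| Group | Profile | Sum of the profile |
|---|---|---|
| One anchor | $s'$ entries equal to $\lambda$ | $\lambda s'$ |
| One for each symbol $(b,a)$ | $g$ entries equal to $1$, and $R$ *thin* entries equal to $(4/\omega-1)g/R$ | $4g/\omega$ |
| $Q=\lfloor\sqrt p\rfloor$ buffers | $R$ *thin* entries equal to $1/R$ | $1$ |

The groups use $O(p^{5/6}/\eta)$ coordinates. Let $F$ be the remaining ones, and take $M$ from Lemma 2 with $P=|F|$.

For each group let $c_G(v)=\sum_{i\in G}v_i/|\phi_G|_1$. Call this functional $h$ for the anchor, $y_{b,a}$ for a symbol, and $t_j$ for the $j$th buffer. The rows of $A$ are the functionals
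$$v_i-c_G(v)\phi_G(i)\ \ (i\in G),\qquad\sum_ay_{b,a}-h,\qquad t_j-(Mv_F)_j,$$
over all groups $G$, all $b\le B$ and all $j\le Q$. The column $\ell_1$ norms are at most $\max(3,D)$. The other size claims follow directly for large $s$.

**Proof of (ii).** Place the profiles on the anchor and on the groups $(b,x_b)$, and zero on the other symbol groups. Place $w$ on $F$, and $(Mw)_j$ times the profile on buffer $j$. Then $Av=0$ and $|v|_1\ge4gB/\omega\ge s$. Moreover,
$$|v|_{(s)}\ge\lambda s'+gB,\qquad|v|_1\le\lambda s'+4gB/\omega+(D+1)|w|_1.$$
By (3), $\mu(v)\ge\eta gB-(D+1)|w|_1$. This is positive if $c_0\le1/(5(D+1))$.

**Proof of (i).** We have $0\le h\le2$. The first family of rows shows that every thin coordinate of $v$ has absolute value at most $s/R+\eta\le2\eta$. Write $v=v'+v''$, where $v''$ is the restriction to $F$ and the buffers. Then $0\le\mu(v)\le\mu(v')+\mu(v'')$.

By Lemma 2 and the third family of rows,
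$$|v_F|_{(s)}\le D^{-1}(|t|_1+Ds\eta+96|v_F|_1)\le\tfrac\omega2|v''|_1+\eta s.$$
All buffer coordinates are thin, so
$$\mu(v'')\le3\eta s-\tfrac\omega2|v''|_1.\tag{4}$$

For $v'$ we use the inequality $|v'|_{(s)}\le s\tau+\sum_i(|v'_i|-\tau)_+$ with $\tau=h/2+2\eta$. It gives
$$|v'|_{(s)}\le2\eta s+\lambda s'h+gBh/2+g\sum_{b,a}(|y_{b,a}|-h/2)_+.$$
Also $|v'|_1\ge\lambda s'h+(4g/\omega)\sum_b|y_b|_1$. Using (3) and $gBh\le s$, we obtain
$$\mu(v')\le3\eta s-g\sum_b\Phi_b,\qquad\Phi_b=4|y_b|_1-\sum_a(|y_{b,a}|-h/2)_+-\tfrac72h.\tag{5}$$

We now bound $\Phi_b$ from below. Let $u$ be a nonnegative vector with sum $h$ that is closest to $y_b$ in $\ell_1$, and let $\varrho=|y_b-u|_1$. Let $x_b$ index its largest entry $u^*$. Let $\nu$ be the total negative mass of $y_b$.

The second family of rows gives $|\sum_ay_{b,a}-h|\le\eta$. Removing the negative part of $y_b$ and then adjusting the sum shows that $\varrho\le2\nu+\eta$. Hence
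$$|y_b|_1\ge h-\eta+2\nu\ge h+\varrho-2\eta.$$
At most one entry of $u$ exceeds $h/2$, so $\sum_a(|y_{b,a}|-h/2)_+\le(u^*-h/2)_++\varrho$. It follows that
$$\Phi_b\ge\tfrac12(h-u^*)+3\varrho-8\eta\ge\tfrac14|y_b-he_{x_b}|_1-8\eta,$$
where the last step uses $|y_b-he_{x_b}|_1\le\varrho+2(h-u^*)$. Combining this with (4) and (5) yields
$$\frac s{16B}\sum_b|y_b-he_{x_b}|_1+\frac\omega2|v''|_1\le10\eta s.$$
This proves (2). Finally,
$$\omega s\le|v|_{(s)}\le|v''|_1+2\eta s+\lambda s'h+g\sum_b|y_b|_1\le C_\alpha s(h+\eta),$$
with $C_\alpha$ depending only on $\alpha$. So $h\ge c_0$ if $c_0\le\omega/(2C_\alpha)$. ∎

**Constraint draws.** Our populations will be mixtures, with one component of the following kind. Let $A$ have column $\ell_1$ norms at most $K_A$, and reserve one instrument for each row of $A$. In a *constraint draw*, these instruments form a vector $\zeta$ of random signs, all other instruments are zero, and $\underline X=A^T\zeta/K_A$. In all other draws the reserved instruments are zero.

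A constraint draw has mean zero and entries bounded by one. If it has probability $1/2$, the reserved rows of $\Psi$ equal $A/(2K_A)$. If $Av=0$, the reserved entries of $\hat\Psi v$ vanish in every sample.

Repeating an instrument changes neither $\kappa(\Psi)$ nor $\kappa(\hat\Psi)$. It is therefore enough to build populations with at most $L$ instruments.

### 5.3 Proof of Theorem 2

A selected word will approximate the sampling error. To cancel the remainder exactly while keeping the covariates bounded, we use the following dictionary.

**Lemma 4.** *Let $d=Bk$ for positive integers $B,k$. There is a set $\mathcal D\subset\{0,\pm1\}^d$ of at most $d\,2^{8k}$ vectors, each with at most $k$ nonzero entries, with the following property. Let $\|r\|_{\mathcal D}$ be the least $\ell_1$ norm of coefficients that represent $r$ as a linear combination of $\mathcal D$. If $r$ has $N$ nonzero entries, then for every integer $t\ge1$,*
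$$\|r\|_{\mathcal D}\le|r|_\infty\,(tN/k+2^{-t}B+1).\tag{6}$$

*Proof.* For each $t\le k$, partition $\{1,\dots,d\}$ into $\lceil2^{-t}B\rceil$ intervals of length at most $k2^t$. Include every $\{0,\pm1\}$ vector that is supported in one interval and has at most $\lceil k/t\rceil$ nonzero entries. Each interval contributes at most $(2et2^t)^{2k/t}\le2^{8k}$ vectors, and there are at most $kB$ intervals in all.

For $t\le k$, split the support of $r$ within each interval into pieces of size at most $\lceil k/t\rceil$. At most $tN/k+\lceil2^{-t}B\rceil$ pieces are needed. On each piece, $r$ is $|r|_\infty$ times a convex combination of dictionary vectors. For $t>k$, use the basis vectors, which belong to $\mathcal D$. ∎

If $n<s$, then $X$ has a nonzero $s$-sparse kernel vector, and we may use the population constructed for $n=s$. So assume $n\ge s$.

**Parameters.** Let $T\ge3$ be a large integer depending only on $\alpha$, to be chosen at the end. Put $\eta=c_0T^{-4}/(2C_0)$. Let $\mathcal G$ be the set of multiples of $T^{-5}$ with absolute value in $[T^{-3},T]$, so that $|\mathcal G|\le2T^6$. For a small $c_1=c_1(T)$, take $c=c_1/4$ and set
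$$d_0=\min(c_1\log L_*,\ n/\sqrt s),\quad k=\Big\lceil\frac{d_0}{\lfloor s/2\rfloor}\Big\rceil,\quad B=\lfloor d_0/k\rfloor,\quad d=Bk,\quad\tau^2=\frac n{2d}.$$
For large $s$ these choices have the following properties.

- We have $d_0/2\le d\le d_0\le s^2$ and $2^d\le L/2$. Also $d\to\infty$ as $s\to\infty$.
- We have $\min(d,\lfloor s/4\rfloor)\le B\le s/2$. In particular $\sqrt{\log d}=o(B)$.
- We have $k\le3c_1\log p+1$. For small $c_1$ this gives $2^{8k}\le(2T^6)^k\le p^{1/6}$, and so $|\mathcal D|\le p/2$.
- We have $\sqrt s/2\le\tau^2\le n/d_0\le s^2/4$.

Divide $\{1,\dots,d\}$ into $B$ blocks of length $k$. Let $\Sigma_b$ consist of the vectors in $\mathbb R^d$ with entries in $\mathcal G$ on block $b$ and zero elsewhere. Apply Lemma 3, and assign a distinct coordinate $i(u)\in F$ to each $u\in\mathcal D$. Define the linear map
$$f_v=\sum_b\sum_{a\in\Sigma_b}y_{b,a}(v)\,a+\frac Bs\sum_{u\in\mathcal D}v_{i(u)}\,u\ \in\mathbb R^d.$$

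**The population.** With probability $1/2$, make a constraint draw for $A$ with $K_A=C_0$. Otherwise choose a uniform *level* $I\in\{1,\dots,d\}$ and signs $\zeta,\zeta'$, and set
$$\underline X^Tv=\frac{\zeta f_v(I)+\zeta'\tau h(v)}T\quad(v\in\mathbb R^p),\qquad\underline Z_\sigma=\zeta\sigma_I\quad(\sigma\in\{\pm1\}^d).$$
By the coefficient bounds in Lemma 3, this population is in $\mathcal P_\infty$. It has at most $p/4+L/2$ instruments, and
$$\max_\sigma|(\Psi v)_\sigma|=\frac{|f_v|_1}{2Td}.$$

**Population sensitivity.** Let $v$ be in the cone with $|v|_1=s$. Changing its sign if needed, assume $h\ge0$. If $|Av|_\infty>\eta$, then $|\Psi v|_\infty\ge\eta/(2C_0)$. Otherwise Lemma 3(i) applies. Every symbol has $\ell_1$ norm between $kT^{-3}$ and $kT$, and every dictionary vector has $\ell_1$ norm at most $k$. Hence
$$\frac{|f_v|_1}d\ge hT^{-3}-\frac TB\sum_b|y_b-he_{x_b}|_1-\frac{|v_F|_1}s\ge c_0T^{-3}-TC_0\eta=\frac{c_0}{2T^3}.$$
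Therefore $\kappa(\Psi)\ge\gamma:=\min\{\eta/(2C_0),\ c_0/(4T^4)\}$.

**The sampling error.** Let $N_j$ be the number of observations with level $j$, and let $\xi_j$ be the sum of $\zeta\zeta'$ over them. Then
$$(\hat\Psi v)_\sigma=\frac1{nT}\sum_j\sigma_j\big(N_jf_v(j)+\tau h(v)\xi_j\big).\tag{7}$$
Each $N_j$ is binomial with mean $\tau^2$. With probability at least $1-2de^{-\tau^2/8}=1-o(1)$, all the $N_j$ lie in $[\tau^2/2,\,2\tau^2]$. Condition on such counts, and put $z_j=-\tau\xi_j/N_j$.

Hoeffding's inequality gives $\mathbb P(|z_j|>t)\le2e^{-t^2/4}$. The possible values of $\xi_j$ are spaced two apart, and each has probability at most $N_j^{-1/2}$. So for large $s$,
$$\mathbb P(|z_j|<T^{-3})\le(2\tau T^{-3}+1)\sqrt2/\tau\le3T^{-3}.$$

**Exact cancellation.** Round each $z_j$ to a nearest point of $\mathcal G$. The rounded vector equals $\sum_bx_b$ for a word $x$. We split the remainder $r=z-\sum_bx_b$ into three kinds of terms and apply (6) to each.

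1. On coordinates with $T^{-3}\le|z_j|\le T$, the remainder is at most $T^{-5}$. With $t=1$, its dictionary norm is at most $3T^{-5}B$.
2. On coordinates with $|z_j|<T^{-3}$, it is at most $T^{-3}$. With $t=T$, its expected dictionary norm is at most $T^{-3}(3T^{-2}B+2^{-T}B+1)$.
3. The rest is the sum, over integers $t\ge T$, of the vectors with entries $\operatorname{sgn}(z_j)\min\{1,(|z_j|-t)_+\}$. The $t$th vector is zero unless $|z|_\infty>t$. Its expected dictionary norm is therefore at most $2te^{-t^2/4}B+2^{-t}B+\min(1,2de^{-t^2/4})$.

Summing, we find an absolute constant $C_2$ such that, for large $s$,
$$\mathbb E\|r\|_{\mathcal D}\le C_2\big(T^{-5}B+\sqrt{\log d}\big)\le2C_2T^{-5}B.$$
Choose $T\ge80C_2C_0/c_0^2$. By Markov's inequality, $\|r\|_{\mathcal D}\le c_0\eta B$ with conditional probability at least $0.95$.

On this event, $r=(B/s)\sum_uw_{i(u)}u$ for some $w\in\mathbb R^F$ with $|w|_1\le c_0\eta s$. Lemma 3(ii) provides a vector $v$ strictly in the cone with $Av=0$, $h(v)=1$ and $f_v=z$. By (7), $\hat\Psi v=0$. The total probability is at least $0.95-o(1)\ge0.9$. ∎

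### 5.4 Proof of Theorem 3

We need many vectors in the cone, each of which is seen well by only one instrument. For this we restrict the selector to a code. The constraints are enforced only approximately, so we must also control words that violate a few checks. The next lemma is a variant of the expander code construction [15]. Clustering of approximate codewords is a known phenomenon, used for example in [1].

Consider a graph on $\{1,\dots,B\}$ in which each edge $e=\{b,b'\}$ carries two linear maps $\varphi_{e,b},\varphi_{e,b'}:\mathbb F_2^k\to\mathbb F_2^\ell$. A vector $x\in(\mathbb F_2^k)^B$ *satisfies* $e$ if $\varphi_{e,b}(x_b)=\varphi_{e,b'}(x_{b'})$. Its *defect* is the least number of vertices that cover all its violated edges.

**Lemma 5.** *For every $\vartheta\in(0,1/4]$ there are $\rho,\eta_1\in(0,1)$ and integers $\Delta,B_0,k_0$ with the following property. Let $B\ge B_0$, let $k$ be a positive multiple of $k_0$, and let $0\le r\le\rho kB/2$ be an integer. There are a $\Delta$-regular graph, edge maps with $\Delta\ell\le2k$, and subspaces $\Sigma_b\subset\mathbb F_2^k$, such that:*

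*(a) the words of defect zero form a set $\mathcal C$ of size $2^r$, with pairwise agreement below $\vartheta$;*

*(b) any two words of defect at most $\eta_1B$ have agreement below $\vartheta$ or above $1/2$;*

*(c) for each integer $0\le j\le B$, at most $2^r(B4^k)^j$ words have defect at most $j$.*

*Proof.* Choose $\rho\le\vartheta/8$ with $1/\rho$ an integer, and take the graph from Section 2.3. Put $\eta_1=\rho\vartheta/128$. Let $k_0>64/(\rho\vartheta)$ be a multiple of $\Delta/\rho$, so that $\ell=2(1-\rho)k/\Delta$ is an integer. Choose all edge maps independently and uniformly.

Fix a support of size $tB$ with $t\in[\rho/8,\,1-\vartheta]$, and a set $W$ of at most $2\eta_1B$ vertices. A vector with this support satisfies each edge touching the support independently with probability $2^{-\ell}$. Consider the expected number of such vectors that satisfy all edges disjoint from $W$. By (1), its binary logarithm is at most
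$$kB\big[t-(1-\rho)t(2-t-\rho)+4\eta_1\big]\le kB\big[-t(1-t-3\rho)+4\eta_1\big]\le-\frac{\rho\vartheta kB}{32}<-2B.$$
There are at most $4^B$ choices for the support and $W$. We can therefore fix maps for which no vector of defect at most $2\eta_1B$ has relative support size in $[\rho/8,\,1-\vartheta]$. Applied to differences, this gap proves (b).

The vectors of defect zero form a space of dimension at least $kB-\ell\Delta B/2=\rho kB$. By the gap, those with support smaller than $\rho B/8$ form a subspace $\mathcal C_0$. A uniform element of $\mathcal C_0$ is nonzero with probability at least $1/2$ at each position in the union of its supports. That union therefore has size at most $\rho B/4$.

Set $\Sigma_b=\{0\}$ at these positions and $\Sigma_b=\mathbb F_2^k$ elsewhere. The remaining code has dimension at least $3\rho kB/4$, and its nonzero elements have relative support size above $1-\vartheta$. Now force further binary coordinates to zero, one at a time, until the dimension is exactly $r$. This proves (a).

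For (c), cover the violated edges by $j$ vertices, in at most $B^j$ ways. The differences $\varphi_{e,b}(x_b)-\varphi_{e,b'}(x_{b'})$ on the covered edges take at most $2^{\ell\Delta j}\le4^{kj}$ joint values. The words with prescribed differences on all edges form a coset of $\mathcal C$ or the empty set. ∎

**Reduction.** Let $\gamma_2,c_2$ be the constants of Theorem 2. We will choose $\gamma\le\gamma_2$ and $c\le\min(c_2/2,\,2/3)$, so that $L_*=L$. If $n\le c_2s^2\log L$, Theorem 2 gives the result. We may thus assume
$$c_2s^2\log L<n\le2c\,(s^mpL_\varepsilon/\pi^2)^{1/(m-2)}.\tag{8}$$

**Parameters.** Use the constants of Lemma 5 for $\vartheta=c_0\theta/13$. Let $k$ be the largest multiple of $k_0$ with $2^k\le p^{1/6}$. Then $k\ge(\log_2p)/7$ for large $s$. Put
$$K=\max(B_0,\,14/\rho),\qquad B=\lceil K\log L/\log p\rceil.$$
We have $\rho kB/2\ge\log_2L$. Also $B\le2K\log L/\log p\le s/2$ if $c\le1/(4K)$. Define $\eta$, $j$ and $r$ by
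$$\frac{4C_0\eta}{c_0}=\min\Big(\eta_1,\frac\varepsilon{2K}\Big),\qquad j=\Big\lfloor\frac{4C_0\eta B}{c_0}\Big\rfloor,\qquad r=\Big\lfloor\log_2\frac L{2p^j}\Big\rfloor.$$
Then $\eta\le C_0\eta\le c_0/4$ and $j\le\lfloor\varepsilon\log L/\log p\rfloor$. In particular $2^r\ge L_\varepsilon/4$, and $r\ge0$ for large $s$.

Apply Lemma 5. Since $B4^k\le p$, at most $L/2$ words have defect at most $j$. Among them choose a maximal family $\mathcal R\supset\mathcal C$ with pairwise agreement below $\vartheta$. By maximality and (b), each word of defect at most $j$ has agreement above $1/2$ with some member of $\mathcal R$.

Apply Lemma 3 to the alphabets $\Sigma_b$. Form $A'$ by adding to $A$, for each edge $e=\{b,b'\}$ and each $u\in\mathbb F_2^\ell$, the row
$$\sum_{a:\ \varphi_{e,b}(a)=u}y_{b,a}-\sum_{a:\ \varphi_{e,b'}(a)=u}y_{b',a}.\tag{9}$$
This adds at most $\Delta B2^k\le p/4$ rows. The column $\ell_1$ norms of $A'$ are at most $C_0+\Delta$.

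**The population.** Besides the reserved instruments, there is one instrument $\underline Z_z$ for each $z\in\mathcal R$. The total is at most $L$. Put
$$q_1=\min\Big(\frac\eta{C_0+\Delta},\gamma_2\Big),\quad q_2=\frac{4\pi}n,\quad a_X=\Big(\frac{|F|}{4q_2}\Big)^{1/m},\quad a_Z=\Big(\frac{2^r}{4q_2}\Big)^{1/m}.$$
Both $q_1$ and $q_2$ are at most $1/4$. Each observation is generated as follows.

- With probability $1/2$, make a constraint draw for $A'$, with $K_{A'}=C_0+\Delta$.
- With probability $q_1$, make a *reading*. Choose a uniform position $b$ and signs $(\zeta_a)_{a\in\Sigma_b}$. Set $\underline X^Tv=\sum_a\zeta_ay_{b,a}(v)$ and $\underline Z_z=\zeta_{z_b}$.
- With probability $q_2$, make an *outlier*. Choose $I\in F$ and $J\in\mathcal C$ uniformly and independently, and signs $\zeta,\zeta'$. Set $\underline X=\zeta a_Xe_I$ and $\underline Z=\zeta'a_Ze_J$.
- Otherwise set both vectors to zero.

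All means are zero. Outliers contribute at most $1/4$ to each $m$th moment, and the other draws at most $3/4$. So the population is in $\mathcal P_m$. Outliers contribute nothing to $\Psi$, and
$$(\Psi v)_z=\frac{q_1}B\sum_by_{b,z_b}(v).$$

**Population sensitivity.** Let $v$ be in the cone with $|v|_1=s$ and $h\ge0$. If $|A'v|_\infty>\eta$, then $|\Psi v|_\infty\ge q_1/2$. Otherwise let $x$ be the word from Lemma 3(i).

Call a position *bad* if $|y_b-he_{x_b}|_1>c_0/4$. By (2), at most $j$ positions are bad. Suppose that $x$ violated an edge with no bad endpoint. Then (9) with $u=\varphi_{e,b}(x_b)$ would be at least $h-c_0/2\ge c_0/2>\eta$, a contradiction.

So $x$ has defect at most $j$, and it has agreement above $1/2$ with some $z\in\mathcal R$. For this $z$,
$$(\Psi v)_z\ge q_1(h/2-C_0\eta)\ge q_1c_0/4.$$
Hence $\kappa(\Psi)\ge\gamma:=q_1c_0/4$.

**Sample sensitivity.** By (8),
$$\Big(\frac{s\,a_Xa_Z}n\Big)^m\ge\frac{s^mpL_\varepsilon}{2048\,\pi^2n^{m-2}}\ge\frac{(2c)^{2-m}}{2048}.$$
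For small enough $c$ we therefore have
$$n/(a_Xa_Z)\le c_0\eta s.\tag{10}$$

The sample contains an outlier with probability at least $1-e^{-4\pi}\ge1.7\pi$. Condition on the index of the first outlier and on its values $I,J,\zeta,\zeta'$. The other observations remain independent, and each is a reading with probability at most $q_1/(1-q_2)\le2q_1$. The probability that another outlier uses the coordinate $I$ is at most $nq_2/|F|\le4/p$.

For $z\in\mathcal R$ define
$$U_z=\frac1n\sum_{\text{readings}}\zeta_{z_b}\zeta_{J_b},$$
where each term uses the position and signs of its own reading. Always $|U_J|\le1$. For $z\ne J$ the agreement of $z$ and $J$ is below $\vartheta$, so the conditional mean of $U_z$ lies in $[0,2\vartheta q_1]$. Hoeffding's inequality and the left side of (8) give
$$\mathbb P\Big(\max_{z\ne J}|U_z|>3\vartheta q_1\Big)\le2L\,e^{-n\vartheta^2q_1^2/2}=o(1).$$

Suppose that neither exceptional event occurs. Apply Lemma 3(ii) to the word $J$ and the vector
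$$w=-\zeta\zeta'\,\frac{nU_J}{a_Xa_Z}\,e_I,$$
which is allowed by (10). The resulting $v$ is in the cone, and $A'v=0$ because $J$ satisfies every edge.

The readings contribute $U_z$ to $(\hat\Psi v)_z$. The first outlier contributes $-U_J$ to entry $J$ and nothing elsewhere. All other outliers have $\underline X^Tv=0$. Since $|v|_1\ge s$, we conclude that
$$\kappa(\hat\Psi)\le|\hat\Psi v|_\infty\le3\vartheta q_1=\tfrac{12}{13}\theta\gamma.$$
This happens with probability at least $1.7\pi(1-o(1))>\pi$. ∎

### 5.5 Proof of Corollary 1

The upper bounds follow from Theorem 1 with $\delta=(1-\theta)\gamma$ and $\pi=1/2$. Theorems 2 and 3 remain true for any smaller $\gamma$, since we can scale down $\underline X$.

The first lower bound is then Theorem 2. The second is Theorem 3 with $\varepsilon=1/(2K)$, for which $L_\varepsilon=L$. For the third, apply Theorem 3 with $\varepsilon=1/2$ and $\min(L,\lfloor p^{cs}\rfloor)$ instruments, and repeat instruments to reach $L$. ∎

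## References

1. A. Anshu, N. P. Breuckmann, C. Nirkhe. NLTS Hamiltonians from good quantum codes. *STOC*, 2023.
2. A. Belloni, C. Hansen, W. Newey. High-dimensional linear models with many endogenous variables. arXiv:1712.08102.
3. R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton Conference*, 2008.
4. C. Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Ann. Sci. Éc. Norm. Supér.*, 2020.
5. Z. Chen, J. Li, K. Tian, Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.
6. E. Dobriban, J. Fan. Regularity properties for sparse regression. *Commun. Math. Stat.*, 2016. arXiv:1305.5198.
7. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 2008.
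8. S. Fu, H. Xu, Q. Zhang, D. Tao. Restricted eigenvalues beyond Gaussian width: threshold occupancy under heavy tails. arXiv:2609.03504.
9. D. Kh. Fuk, S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*, 1971.
10. E. Gautier, A. B. Tsybakov. High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454 (later versions with C. Rose).
11. A. Juditsky, A. Nemirovski. Accuracy guarantees for $\ell_1$-recovery. arXiv:1008.3651.
12. G. Lecué, S. Mendelson. Sparse recovery under weak moment assumptions. arXiv:1401.2188.
13. G. Raskutti, M. J. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.*, 2010.
14. M. Rudelson, S. Zhou. Reconstruction from anisotropic random measurements. arXiv:1106.1151.
15. M. Sipser, D. A. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 1996.
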